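\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\S{\mathfrak{S}}
\def\T{\mathfrak{T}}
\def\C{\mathfrak{C}}
\def\F{\mathfrak{F}}
\def\X{\mathfrak{X}}
\def\P{\mathfrak{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A finiteness criterion for lower semicontinuity of nonnegative almost affine characteristics of quantum and classical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which nonnegative locally almost affine functions $f$ on the set of all states of a separable Hilbert space have faithful local lower bounds everywhere, i.e.\ are lower semicontinuous. The necessary and sufficient condition is that $f(\sum_k2^{-k}\rho_k)$ be finite whenever the values $f(\rho_k)$ are bounded. Without this condition, $f$ differs from its lower semicontinuous envelope by an exactly affine function on the set where $f$ is finite. We deduce that the relative entropy distance to any closed convex set of states is lower semicontinuous, and that the regularized relative entropy of entanglement and the regularized Rains bound are lower semicontinuous at every bipartite state at which they are finite.
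\end{abstract}

\tableofcontents

\section{Introduction}

The von Neumann entropy, the mean energy, the relative entropy (in its first argument), the mutual information and the relative entropy of entanglement have two features in common:
\begin{itemize}
\item they take values in $[0,+\infty]$ and are \emph{locally almost affine} (LAA), i.e.\ affine up to an error depending only on the weights of a mixture;
\item they are lower semicontinuous on the set $\S(\H)$ of quantum states.
\end{itemize}
Both features appear in Shirokov's study \cite{LLB} of the quantity
$$
L_f(\rho\,|\,\varepsilon)=\inf\left\{f(\sigma)\,\middle|\,\sigma\in\S(\H),\ \tfrac12\|\rho-\sigma\|_1\le\varepsilon\right\}.
$$
A lower bound on it is called \emph{faithful} if it tends to $f(\rho)$ as $\varepsilon\to0$. Such a bound exists exactly when $f$ is lower semicontinuous at $\rho$. The basic lemma of \cite{LLB} and its refinement in \cite{AFW+} derive a lower bound on $f(\sigma)$ from the first feature, but only for states $\sigma$ commuting with $\rho$. The second feature is established separately for each characteristic, for instance by a variational formula or a compactness argument.

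We ask \emph{to what extent the first feature forces the second}. Some extra condition is needed: the function equal to $0$ at finite rank states and to $+\infty$ elsewhere is affine and not lower semicontinuous. This function is infinite at a countable mixture of states on which it is bounded. Our main result is that \emph{every} failure of lower semicontinuity, even a small finite jump, comes with such a blow-up. Namely, a nonnegative LAA function $f$ on $\S(\H)$ is lower semicontinuous if and only if
\begin{equation}\label{fin}
\sup_k f(\rho_k)<+\infty\quad\Longrightarrow\quad f\left(\sum_{k=1}^{+\infty}2^{-k}\rho_k\right)<+\infty
\end{equation}
for all sequences $\{\rho_k\}$ of states (Theorem \ref{main}). The same method gives two further general results.
\begin{itemize}
\item For any nonnegative LAA function $f$, the gap $f(\rho)-\lim_{\varepsilon\to0}L_f(\rho\,|\,\varepsilon)$ is exactly affine on the set where $f$ is finite (Theorem \ref{env}).
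\item Let $g$ be a nonnegative lower semicontinuous LAA function. If $\sigma_n\to\rho$ and $g(\sigma_n)\to g(\rho)<+\infty$, then $f(\sigma_n)\to f(\rho)$ for every nonnegative LAA function $f$ that is finite wherever $g$ is (Theorem \ref{dct}).
\end{itemize}

Lami and Shirokov \cite{LS} proved lower semicontinuity of the relative entropy distance to a set of states generating a weak* closed cone. In Section 5 we prove it for all trace norm closed convex sets. We also obtain faithful local lower bounds on the regularized relative entropy of entanglement and the regularized Rains bound at all bipartite states where these quantities are finite. The approximation method applied to them in \cite{Appr} requires a marginal state with finite entropy.

Our tool is an approximate parallelogram law for square roots of states. It is obtained by comparing two decompositions of one operator, as in the Alicki--Fannes--Winter technique \cite{AF,W}. It lets us imitate the classical proof that closed quadratic forms are lower semicontinuous and Simon's splitting of a form into regular and singular parts \cite{Kato,Simon}. For exactly affine $f$ our arguments essentially reduce to that theory. Theorem \ref{main} is also similar in spirit to Haagerup's theorem on normal weights \cite{Haa}. Differences of Hilbert--Schmidt amplitudes were recently used for another purpose, the discretization of ensembles, in \cite{MSZ}.

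\section{Preliminaries}

\subsection{States and their square roots}

Let $\H$ be a separable Hilbert space, $\T_+(\H)$ the cone of positive trace class operators on $\H$ and $\S(\H)$ the set of those with unit trace. Convergence in these sets refers to the trace norm $\|\cdot\|_1$. We write $[x]_\pm$ for the positive and negative parts of a Hermitian operator $x$, and $h_2$ for the binary entropy.

Let $\X$ be the real Hilbert space of Hermitian Hilbert--Schmidt operators on $\H$, with the norm $\|\xi\|_2=(\Tr\xi^2)^{1/2}$. For $\xi,\zeta\in\X$ and $x,y\in\T_+(\H)$ we have
\begin{equation}\label{PS}
\|\xi^2-\zeta^2\|_1\le\|\xi+\zeta\|_2\|\xi-\zeta\|_2,\qquad
\|\sqrt x-\sqrt y\|_2^2\le\|x-y\|_1 .
\end{equation}
The first inequality follows from H\"older's inequality, and the second is the Powers--St{\o}rmer inequality \cite{PS}. We will use the identity
\begin{equation}\label{par}
(\xi+\eta)^2+(t^{1/2}\xi-t^{-1/2}\eta)^2=(1+t)\xi^2+(1+t^{-1})\eta^2,\qquad \xi,\eta\in\X,\ t>0 .
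\end{equation}

\subsection{Locally almost affine functions}

As in \cite{LLB}, a function $f:\S(\H)\to(-\infty,+\infty]$ is called LAA if
\begin{align}
f(p\rho+(1-p)\sigma)&\ge pf(\rho)+(1-p)f(\sigma)-a_f(p),\label{L1}\\
f(p\rho+(1-p)\sigma)&\le pf(\rho)+(1-p)f(\sigma)+b_f(p)\label{L2}
\end{align}
for all states $\rho,\sigma$ and all $p\in(0,1)$. Here $a_f$ and $b_f$ are continuous concave functions on $[0,1]$, symmetric about $1/2$ and vanishing at $0$. We put $\dom f=\{\rho\,|\,f(\rho)<+\infty\}$.

Define
$$
d_f(s,t)=(s+t)(a_f+b_f)\!\left(\frac{t}{s+t}\right),\quad d_f(0,0)=0,\qquad \delta_f(t)=d_f(1,t).
$$
The function $d_f$ is nonnegative, concave and positively homogeneous on $\mathbb{R}_+^2$, and hence nondecreasing in each variable. So $\delta_f$ (denoted by $D_f$ in \cite{LLB}) is concave and nondecreasing, $\delta_f(t)\to0$ as $t\to0$, and $d_f(c,ct)=c\,\delta_f(t)$.

Extend $f$ to $\T_+(\H)$ by $\tilde f(x)=(\Tr x)f(x/\Tr x)$, $\tilde f(0)=0$, and let $\C_f$ be the set where $\tilde f$ is finite. By (\ref{L1}) and (\ref{L2}), a sum $x+y$ of positive operators lies in $\C_f$ if and only if both $x$ and $y$ do. In this case the \emph{defect}
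$$
\chi_f(x,y)=\tilde f(x+y)-\tilde f(x)-\tilde f(y)
$$
satisfies $|\chi_f(x,y)|\le d_f(\Tr x,\Tr y)$. Hence any equality $x+u=y+v$ between elements of $\C_f$ gives
\begin{equation}\label{four}
|\tilde f(x)+\tilde f(u)-\tilde f(y)-\tilde f(v)|\le d_f(\Tr x,\Tr u)+d_f(\Tr y,\Tr v).
\end{equation}
If $f$ is nonnegative, then also
\begin{equation}\label{mono}
\tilde f(x)\le f(\rho)+\delta_f(1-\Tr x)\qquad\text{whenever } 0\le x\le\rho\in\S(\H).
\end{equation}

For nonnegative $f$, the function $\bar f(\rho)=\lim_{\varepsilon\to0}L_f(\rho\,|\,\varepsilon)$ is the greatest lower semicontinuous minorant of $f$. For each $\rho$ there are states $\sigma_n\to\rho$ with $f(\sigma_n)\to\bar f(\rho)$. Moreover,
\begin{equation}\label{liminf}
\liminf_{n}\tilde f(x_n)\ge p\bar f(\rho)\qquad\text{if } x_n\to p\rho \text{ in }\T_+(\H),\ p>0 .
\end{equation}

Finally, for $\xi\in\X$ and states $\rho,\sigma$ we put
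$$
q_f(\xi)=\tilde f(\xi^2),\qquad \Delta_f(\rho,\sigma)=q_f(\sqrt\rho-\sqrt\sigma).
$$
Since $q_f(c\xi)=c^2q_f(\xi)$, identity (\ref{par}) with $t=1$ shows that
$$
\X_f=\{\xi\in\X\,|\,q_f(\xi)<+\infty\}
$$
is a \emph{linear subspace} of $\X$.

\section{Basic lemmas}

No semicontinuity is assumed in this section. The first lemma says that the defect of an LAA function is continuous, however discontinuous the function itself may be.

\begin{lemma}\label{b1}
Let $f$ be an LAA function and $r\in(0,1]$. Let $\xi,\zeta\in\X_f$ satisfy $\|\xi\|_2\le1$, $\|\zeta\|_2\le1$ and $\|\xi-\zeta\|_2\le2r$.

\noindent{\rm A)} For any $y\in\C_f$ with $\Tr y\le1$,
$$
|\chi_f(\xi^2,y)-\chi_f(\zeta^2,y)|\le8\delta_f(r).
$$

\noindent{\rm B)} The following approximate parallelogram law holds:
\begin{equation}\label{apl}
\left|q_f(\xi)+q_f(\zeta)-2q_f\!\left(\frac{\xi+\zeta}2\right)-2q_f\!\left(\frac{\xi-\zeta}2\right)\right|\le10\delta_f(r).
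\end{equation}
\end{lemma}

\begin{remark}\label{cont}
By part A, the symmetry of $\chi_f$ and (\ref{PS}), the defect is jointly continuous on pairs of operators in $\C_f$ with trace at most $1$.

The Alicki--Fannes--Winter technique would balance $\xi^2$ and $\zeta^2$ by the operators $[\xi^2-\zeta^2]_\pm$. If $\xi^2$ and $\zeta^2$ do not commute, nothing guarantees that these operators lie in $\C_f$. We use instead squares of linear combinations of $\xi$ and $\zeta$, which always do.
\end{remark}

\begin{proof}
Put $\mu=(\xi+\zeta)/2$ and $\eta=(\xi-\zeta)/2$, so that $\|\mu\|_2\le1$ and $\|\eta\|_2\le r$.

A) The operators
$$
u=(r^{1/2}\mu-r^{-1/2}\eta)^2,\qquad v=(r^{1/2}\mu+r^{-1/2}\eta)^2
$$
belong to $\C_f$, because $\X_f$ is a linear space. They satisfy
$$
v-u=2(\mu\eta+\eta\mu)=\xi^2-\zeta^2,\qquad
\Tr u+\Tr v=2r\|\mu\|_2^2+2r^{-1}\|\eta\|_2^2\le4r .
$$
By concavity and monotonicity of $d_f$,
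$$
d_f(2,\Tr u)+d_f(2,\Tr v)\le2d_f(2,2r)=4\delta_f(r).
$$
Apply (\ref{four}) to the equalities $\xi^2+u=\zeta^2+v$ and $(\xi^2+y)+u=(\zeta^2+y)+v$. We find that both numbers
$$
\tilde f(\xi^2)-\tilde f(\zeta^2)\qquad\text{and}\qquad \tilde f(\xi^2+y)-\tilde f(\zeta^2+y)
$$
lie within $4\delta_f(r)$ of the finite number $\tilde f(v)-\tilde f(u)$. The second minus the first is $\chi_f(\xi^2,y)-\chi_f(\zeta^2,y)$.

B) Homogeneity gives $\chi_f(\zeta^2,\zeta^2)=0$, so $|\chi_f(\xi^2,\zeta^2)|\le8\delta_f(r)$ by part A. Also $\xi^2+\zeta^2=2\mu^2+2\eta^2$ and $|\chi_f(2\mu^2,2\eta^2)|\le d_f(2,2r^2)\le2\delta_f(r)$. These two estimates give (\ref{apl}).
\end{proof}

The second lemma shows that $\Delta_g$ controls the increments of all LAA functions dominated by $g$.

\begin{lemma}\label{b2}
Let $f$ and $g$ be LAA functions with $|f|\le g$. Let $\rho$ and $\sigma$ be states such that $g(\rho)$ and $\Delta_g(\rho,\sigma)$ are finite. Then $g(\sigma)$ is finite and
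\begin{equation}\label{incr}
|f(\sigma)-f(\rho)|\le3t\,g(\rho)+4t^{-1}\Delta_g(\rho,\sigma)+6\delta_f(t)+6\delta_g(t)
\end{equation}
for any $t\in(0,1]$ such that $t\ge\|\sqrt\rho-\sqrt\sigma\|_2$.
\end{lemma}

\begin{proof}
The operators $\xi=\sqrt\rho$ and $\eta=\sqrt\sigma-\sqrt\rho$ lie in $\X_g\subseteq\X_f$. Hence so does $\sqrt\sigma$. Put $\alpha=t^{1/2}\xi$ and $\beta=t^{-1/2}\eta$, so that $\|\alpha\|_2^2=t$ and $\|\beta\|_2^2\le t$. By (\ref{par}),
$$
\sigma+(\alpha-\beta)^2=(1+t)\rho+(1+t^{-1})\eta^2 .
$$
The traces of the four terms are at most $1$, $4t$, $2$ and $2t$. Since $d_f(1,4t)+d_f(2,2t)\le6\delta_f(t)$, inequality (\ref{four}) and the assumption $|f|\le g$ give
$$
|f(\sigma)-f(\rho)|\le t\,g(\rho)+2t^{-1}q_g(\eta)+q_g(\alpha-\beta)+6\delta_f(t).
$$
Now apply (\ref{four}) to $g$ and the equality $(\alpha-\beta)^2+(\alpha+\beta)^2=2\alpha^2+2\beta^2$. As $g\ge0$, we get
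$$
q_g(\alpha-\beta)\le2t\,g(\rho)+2t^{-1}q_g(\eta)+d_g(4t,4t)+d_g(2t,2t).
$$
The last two terms add up to $6t\delta_g(1)$, which is at most $6\delta_g(t)$ by concavity. Since $q_g(\eta)=\Delta_g(\rho,\sigma)$, this proves (\ref{incr}).
\end{proof}

\section{General results}

\subsection{The criterion}

\begin{theorem}\label{main}
An LAA function $f:\S(\H)\to[0,+\infty]$ is lower semicontinuous on $\S(\H)$ if and only if it satisfies condition {\rm(\ref{fin})}.
\end{theorem}

\begin{remark}
Neither (\ref{L1}) nor (\ref{L2}) can be omitted, even for a qubit. Fix a pure state $\pi$. The indicator function of $\{\pi\}$ is convex. The function equal to $0$ at the pure states other than $\pi$, and to $1$ elsewhere, is concave. Both are bounded, and neither is lower semicontinuous at $\pi$.

Nor can $\S(\H)$ be replaced by an arbitrary compact convex subset. Consider the mixtures $\int_0^1|z\rangle\langle z|\,\nu(dz)$ of coherent states of an oscillator. The probability measure $\nu$ is determined by the mixture, and $\nu(\{0\})$ is a bounded affine function of the mixture that is not lower semicontinuous.
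\end{remark}

\begin{proof}
\emph{Necessity.} Let $f(\rho_k)\le C$ for all $k$, and put $x_{m,n}=\sum_{k=m}^n2^{-k}\rho_k$. Since $\Tr x_{m+1,n}\le2^{-m}$, we have
$$
\tilde f(x_{m,n})\le\tilde f(x_{m+1,n})+2^{-m}(C+\delta_f(1)).
$$
Hence $\tilde f(x_{1,n})\le C+\delta_f(1)$ for all $n$. If $f=\bar f$, then (\ref{liminf}) gives the same bound for $f(\sum_k2^{-k}\rho_k)$.

\emph{Sufficiency.} Let $\rho$ be a state with $c=\bar f(\rho)<+\infty$. We must show that $f(\rho)\le c$. Take states $\sigma_n\in\dom f$ with $\sigma_n\to\rho$ and $f(\sigma_n)\to c$. By (\ref{PS}), $\zeta_n=\sqrt{\sigma_n}$ tends to $\xi=\sqrt\rho$ in $\X$.

\emph{Step 1: $q_f(\zeta_n-\zeta_m)\to0$ as $n,m\to+\infty$.} The operators $((\zeta_n+\zeta_m)/2)^2$ tend to $\rho$ by (\ref{PS}). So (\ref{liminf}) gives $\liminf_{n,m}q_f((\zeta_n+\zeta_m)/2)\ge c$. By Lemma \ref{b1}B,
$$
0\le\tfrac12\,q_f(\zeta_n-\zeta_m)\le f(\sigma_n)+f(\sigma_m)-2q_f\!\left(\frac{\zeta_n+\zeta_m}2\right)+o(1),
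$$
and the upper limit of the right hand side is at most $0$.

\emph{Step 2: $\Delta_f(\sigma_m,\rho)\to0$ along a subsequence.} Passing to a subsequence, we may assume that the operators $\eta_k=\zeta_{k+1}-\zeta_k$ satisfy
$$
\Tr\eta_k^2\le8^{-k},\qquad q_f(\eta_k)\le8^{-k},\qquad k\ge1 .
$$
Consider the states
$$
\rho_k=8^k\eta_k^2+(1-8^k\Tr\eta_k^2)\,\sigma_1,\qquad \omega=\sum_{k=1}^{+\infty}2^{-k}\rho_k .
$$
We have $f(\rho_k)\le1+f(\sigma_1)+\delta_f(1)$, so $f(\omega)<+\infty$ by (\ref{fin}). Also $\omega\ge\sum_k4^k\eta_k^2$.

Since $\xi-\zeta_m=\sum_{k\ge m}\eta_k$, the Cauchy--Schwarz inequality gives
$$
\|(\xi-\zeta_m)\varphi\|^2\le\Big(\sum_{k\ge m}4^{-k}\Big)\sum_{k\ge m}4^k\|\eta_k\varphi\|^2\le2^{-m}\langle\varphi|\omega|\varphi\rangle
$$
for all $\varphi\in\H$ and $m\ge1$. Thus $2^m(\xi-\zeta_m)^2\le\omega$, and (\ref{mono}) shows that
$$
\Delta_f(\sigma_m,\rho)=q_f(\xi-\zeta_m)\le2^{-m}\big(f(\omega)+\delta_f(1)\big).
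$$

\emph{Step 3.} Fix $t\in(0,1]$. For large $m$, apply Lemma \ref{b2} with $g=f$ and with $(\sigma_m,\rho)$ in place of $(\rho,\sigma)$. It shows that $f(\rho)$ is finite and
$$
f(\rho)\le(1+3t)f(\sigma_m)+4t^{-1}\Delta_f(\sigma_m,\rho)+12\delta_f(t).
$$
Letting $m\to+\infty$ and then $t\to0$, we obtain $f(\rho)\le c$.
\end{proof}

\subsection{Functions that are not lower semicontinuous}

\begin{theorem}\label{env}
Let $f:\S(\H)\to[0,+\infty]$ be an LAA function.

\noindent{\rm A)} The function $\bar f$ is LAA with the same $a_f$ and $b_f$.

\noindent{\rm B)} The nonnegative function $s_f=f-\bar f$ is affine on $\dom f$. Every state in $\dom f$ is the limit of a sequence in $\dom f$ on which $s_f$ tends to $0$.
\end{theorem}

\begin{remark}
By part B, the states in $\dom f$ at which $f$ has a faithful local lower bound form a (possibly empty) face of $\S(\H)$, namely the zero set of $s_f$. The function $s_f$ is the analogue of the singular part of a quadratic form \cite{Simon}.
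\end{remark}

\begin{proof}
Let $\rho=p\rho_1+(1-p)\rho_2$ with $p\in(0,1)$. We approximate the pair $(p\rho_1,(1-p)\rho_2)$ in two ways.

First, take states $\sigma^i_n\to\rho_i$ with $f(\sigma^i_n)\to\bar f(\rho_i)$, and put $x_n=p\sigma_n^1$, $y_n=(1-p)\sigma_n^2$.

Second, take states $\sigma_n\to\rho$ with $f(\sigma_n)\to\bar f(\rho)$. We split them by the standard argument behind the stability of $\S(\H)$ (cf.\ \cite{Stab}). Since $p\rho_1\le\rho$, there is an operator $0\le M\le I$ such that $p\rho_1=\sqrt\rho M\sqrt\rho$. The positive operators $x'_n=\sqrt{\sigma_n}M\sqrt{\sigma_n}$ and $y'_n=\sigma_n-x'_n$ tend to $p\rho_1$ and $(1-p)\rho_2$ by (\ref{PS}).

A) Apply (\ref{L2}) to the states $x_n+y_n$ and (\ref{L1}) to the states $x'_n+y'_n$. Passing to the limit by means of (\ref{liminf}) and the continuity of $a_f$, we get (\ref{L2}) and (\ref{L1}) for $\bar f$.

B) Let $\rho_1,\rho_2\in\dom f$. Then $x_n,y_n,x'_n,y'_n\in\C_f$ for large $n$. By Remark \ref{cont}, both $\chi_f(x_n,y_n)$ and $\chi_f(x'_n,y'_n)$ tend to
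$$
\chi=f(\rho)-pf(\rho_1)-(1-p)f(\rho_2).
$$
Therefore, by (\ref{liminf}),
$$
\bar f(\rho)\le\lim_nf(x_n+y_n)=p\bar f(\rho_1)+(1-p)\bar f(\rho_2)+\chi\le\lim_nf(x'_n+y'_n)=\bar f(\rho).
$$
So equality holds throughout, which means that $s_f(\rho)=ps_f(\rho_1)+(1-p)s_f(\rho_2)$. Finally, $f(\sigma_n)\to\bar f(\rho)\le\liminf_n\bar f(\sigma_n)$, and hence $s_f(\sigma_n)\to0$.
\end{proof}

The leading term of the bound for commuting states in \cite[Section 3]{LLB} is $\tilde f([\rho-\varepsilon I]_+)$. The next corollary shows that the only obstruction to lower semicontinuity which this term can miss occurs on pure states.

\begin{corollary}\label{pure}
An LAA function $f:\S(\H)\to[0,+\infty]$ is lower semicontinuous if and only if both of the following conditions hold:

\noindent{\rm(a)} $\tilde f([\rho-\varepsilon I]_+)\to f(\rho)$ as $\varepsilon\to0$ for every state $\rho$;

\noindent{\rm(b)} the restriction of $f$ to the set of pure states is lower semicontinuous.
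\end{corollary}

\begin{proof}
If $f$ is lower semicontinuous, then (b) is obvious and (a) follows from (\ref{mono}) and (\ref{liminf}).

Assume (a) and (b). For a pure state $\pi$, take $\sigma_n\to\pi$ with $f(\sigma_n)\to\bar f(\pi)$. Let $\lambda_n$ be the maximal eigenvalue of $\sigma_n$ and $\pi_n$ a corresponding pure eigenstate. Then $\lambda_n\to1$ and $\pi_n\to\pi$. By (\ref{mono}), $\lambda_nf(\pi_n)\le f(\sigma_n)+\delta_f(1-\lambda_n)$. So (b) implies $f(\pi)=\bar f(\pi)$.

Let $\rho$ be a finite mixture of pure states $\pi_i$ with positive weights, and suppose that $\bar f(\rho)<+\infty$. By Theorem \ref{env}A, all the values $f(\pi_i)=\bar f(\pi_i)$ are finite. Hence $\rho\in\dom f$, and $s_f(\rho)=0$ by Theorem \ref{env}B. Thus $f=\bar f$ on finite rank states. Both $f$ and the lower semicontinuous LAA function $\bar f$ satisfy (a), so they coincide everywhere.
\end{proof}

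\begin{example}
Let $\{e_k\}_{k\ge1}$ be an orthonormal basis and $\rho_{jk}=\langle e_j|\rho|e_k\rangle$. Put $f(\rho)=\sum_{j,k}\rho_{jk}$ if $\sum_kk^2\rho_{kk}<+\infty$, and $f(\rho)=+\infty$ otherwise. The double series converges absolutely, since $|\rho_{jk}|\le\sqrt{\rho_{jj}\rho_{kk}}$. The function $f$, which comes from a standard non-closable form, is nonnegative and affine.

Let $\rho=|e_1\rangle\langle e_1|$. The basic lemma of \cite{LLB} gives $f(\sigma)\ge1-\varepsilon$ for all $\sigma$ commuting with $\rho$ such that $\frac12\|\rho-\sigma\|_1\le\varepsilon$. But $f$ vanishes at the pure states determined by the vectors $e_1-n^{-1}(e_2+\dots+e_{n+1})$, and these states tend to $\rho$. So $L_f(\rho\,|\,\varepsilon)=0$ for all $\varepsilon>0$, and $s_f(\rho)=1$.
\end{example}

\subsection{Dominated convergence}

\begin{theorem}\label{dct}
Let $g:\S(\H)\to[0,+\infty]$ be a lower semicontinuous LAA function and let $\rho\in\dom g$.

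\noindent{\rm A)} Let $\varepsilon\in(0,1]$ and $\theta=\sqrt{\varepsilon/2}$. If $\sigma\in\dom g$ and $\frac12\|\rho-\sigma\|_1\le\varepsilon$, then
\begin{equation}\label{RR}
\Delta_g(\rho,\sigma)\le2g(\rho)+2g(\sigma)-4(1-\theta^2)L_g(\rho\,|\,\theta)+20\delta_g(\theta).
\end{equation}

\noindent{\rm B)} Let $\sigma_n\to\rho$. Then $g(\sigma_n)\to g(\rho)$ if and only if $\Delta_g(\rho,\sigma_n)\to0$. In this case $f(\sigma_n)\to f(\rho)$ uniformly over all LAA functions $f$ with $|f|\le g$ and with given $a_f$ and $b_f$.

\noindent{\rm C)} If $\sigma_n\to\rho$ and $g(\sigma_n)\to g(\rho)$, then $f(\sigma_n)\to f(\rho)$ for every nonnegative LAA function $f$ such that $\dom g\subseteq\dom f$.
\end{theorem}

\begin{remark}
The closest earlier result is Theorem 1A in \cite{Dini}. It requires only (\ref{L1}) for the lower semicontinuous dominating function, but assumes that the dominated function is bounded on pure states. This assumption fails for the entanglement measures considered below. In Theorem \ref{dct} the function $f$ need be neither bounded on pure states nor semicontinuous. Moreover, (\ref{incr}) and (\ref{RR}) turn any faithful local lower bound on $g$ into an explicit estimate for the convergence in part B.
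\end{remark}

\begin{proof}
A) Put $\mu=(\sqrt\rho+\sqrt\sigma)/2$ and $\eta=(\sqrt\rho-\sqrt\sigma)/2$. Then $\|\eta\|_2\le\theta$ by (\ref{PS}), and $\Tr\mu\eta=0$. Hence
$$
\Tr\sqrt\rho\,\mu=\|\mu\|_2^2=1-\|\eta\|_2^2\ge1-\theta^2 .
$$
The first inequality in (\ref{PS}), applied to the unit vectors $\sqrt\rho$ and $\mu/\|\mu\|_2$ of $\X$, gives
$$
\tfrac12\big\|\rho-\mu^2/\|\mu\|_2^2\big\|_1\le\sqrt{1-\|\mu\|_2^2}\le\theta .
$$
Thus $q_g(\mu)\ge(1-\theta^2)L_g(\rho\,|\,\theta)$. Since $\Delta_g(\rho,\sigma)=4q_g(\eta)$, inequality (\ref{RR}) follows from Lemma \ref{b1}B with $r=\theta$.

B) By lower semicontinuity, $L_g(\rho\,|\,\theta)\to g(\rho)$ as $\theta\to0$. So (\ref{RR}) shows that $g(\sigma_n)\to g(\rho)$ implies $\Delta_g(\rho,\sigma_n)\to0$. Conversely, if $\Delta_g(\rho,\sigma_n)\to0$, then Lemma \ref{b2} gives
$$
\limsup_n\,\sup_f|f(\sigma_n)-f(\rho)|\le3t\,g(\rho)+6\delta_f(t)+6\delta_g(t)
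$$
for all $t\in(0,1]$, where $\delta_f$ is common to the whole family. Let $t\to0$. The choice $f=g$ shows that $g(\sigma_n)\to g(\rho)$.

C) It suffices to show that $f\le C(1+g)$ for some $C>0$, since part B can then be applied with $C(1+g)$ in place of $g$. If no such $C$ exists, there are states $\varrho_k\in\dom g$ with $f(\varrho_k)\ge4^k(1+g(\varrho_k))$. Put
$$
p_k=(1+g(\varrho_k))^{-1},\qquad \rho_k=p_k\varrho_k+(1-p_k)\rho,\qquad\omega=\sum_k2^{-k}\rho_k .
$$
Then $g(\rho_k)\le1+g(\rho)+\delta_g(1)$, so $\omega\in\dom g\subseteq\dom f$ by Theorem \ref{main}. But $2^{-k}p_k\varrho_k\le\omega$, and (\ref{mono}) gives $2^k\le f(\omega)+\delta_f(1)$ for all $k$. This is a contradiction.
\end{proof}

\section{Characteristics of quantum systems}

\subsection{The relative entropy distance to a convex set}

Let $D(\rho\|\omega)$ be the quantum relative entropy. If $\omega\in\T_+(\H)$ and $0<\Tr\omega\le1$, we put $D(\rho\|\omega)=D(\rho\|\omega/\Tr\omega)-\ln\Tr\omega$, and we put $D(\rho\|0)=+\infty$. This is the relative entropy of the states $\rho\oplus0$ and $\omega\oplus(1-\Tr\omega)$ on $\H\oplus\mathbb{C}$. It is nonnegative, jointly convex, jointly lower semicontinuous, additive on tensor products and monotone under channels \cite{OP}. As a function of $\rho$ it satisfies (\ref{L1}) with $a_f=h_2$ \cite[Proposition 5.24]{OP}.

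Call a set $\F\subseteq\{\omega\in\T_+(\H)\,|\,\Tr\omega\le1\}$ \emph{admissible} if it contains a nonzero operator and all countable convex combinations of its elements. Every nonempty closed convex set of states is admissible. Define
$$
D_\F(\rho)=\inf_{\omega\in\F}D(\rho\|\omega),\qquad
c_\F(X)=\sup_{\omega\in\F}\,\sup_{\varrho\in\S(\H)}\{\Tr X\varrho-D(\varrho\|\omega)\},
$$
where $X$ is a bounded Hermitian operator. By the Gibbs variational principle, the inner supremum is $\ln\Tr e^{\ln\omega+X}$, with $X$ compressed to the support of $\omega$.

\begin{proposition}\label{dist}
For any admissible set $\F$ the function $D_\F$ is lower semicontinuous on $\S(\H)$. For every state $\rho$,
\begin{equation}\label{dual}
D_\F(\rho)=\sup_X\{\Tr X\rho-c_\F(X)\},
\end{equation}
where $X$ runs over the bounded Hermitian operators. The lower bound
\begin{equation}\label{dual-lb}
L_{D_\F}(\rho\,|\,\varepsilon)\ge\sup_X\{\Tr X\rho-c_\F(X)-2\varepsilon\|X\|\}
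\end{equation}
holds for all $\varepsilon\in(0,1]$ and is faithful.
\end{proposition}

\begin{remark}
In \cite[Theorem 5]{LS} lower semicontinuity is proved for sets of states, convex or not, whose cone is weak* closed. Under this hypothesis a dual formula is obtained there for states with finite entropy \cite[Theorem 9]{LS}. The hypothesis fails, for instance, for the closed convex set of bipartite states with bounded mean energy of one subsystem \cite[Example 8]{LS}. It also ensures that the infimum defining $D_\F$ is attained, which we do not claim.
\end{remark}

\begin{proof}
The function $D_\F$ is convex by joint convexity, and inequality (\ref{L1}) with $a_f=h_2$ passes to the infimum over $\omega$. So $D_\F$ is a nonnegative LAA function.

Suppose that $D_\F(\rho_k)<C$ for all $k$, and choose $\omega_k\in\F$ with $D(\rho_k\|\omega_k)<C$. Joint convexity and lower semicontinuity give
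$$
D\Big(\sum_k2^{-k}\rho_k\,\Big\|\,\sum_k2^{-k}\omega_k\Big)\le C .
$$
The second argument lies in $\F$. Thus (\ref{fin}) holds and Theorem \ref{main} applies.

Extend $D_\F$ by $+\infty$ to the Banach space of Hermitian trace class operators. The extension is a proper convex lower semicontinuous function whose Fenchel conjugate is $c_\F$. So (\ref{dual}) follows from the Fenchel--Moreau theorem. Applying (\ref{dual}) to the states $\sigma$ with $\frac12\|\rho-\sigma\|_1\le\varepsilon$ gives (\ref{dual-lb}). As $\varepsilon\to0$, the right hand side of (\ref{dual-lb}) increases to that of (\ref{dual}).
\end{proof}

\subsection{Regularized distances}

Let $\F_n\subset\T_+(\H^{\otimes n})$, $n\ge1$, be admissible sets. As in \cite{BP}, assume that the family $\{\F_n\}$ is stable under tensor products, under partial traces over copies of $\H$ and under permutations of these copies. Write $D_n=D_{\F_n}$ and
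$$
D^\infty(\rho)=\inf_n n^{-1}D_n(\rho^{\otimes n}).
$$
Since $D_1(\rho)\le D_n(\rho^{\otimes n})\le nD_1(\rho)$, the functions $D^\infty$ and $D_1$ are finite at the same states. By subadditivity the infimum is a limit.

We do not assume that $D^\infty$ is LAA. It is handled through the uniformity in Theorem \ref{dct}B.

\begin{proposition}\label{reg}
Let $\{\F_n\}$ be as above. If $\sigma_m\to\rho$ and $D_1(\sigma_m)\to D_1(\rho)<+\infty$, then $D^\infty(\sigma_m)\to D^\infty(\rho)$.
\end{proposition}

\begin{proof}
We use Winter's telescoping argument \cite{W}. For $n\ge2$ and a state $\tau$ on $\H^{\otimes(n-1)}$ with $D_{n-1}(\tau)<+\infty$, put
$$
f_\tau(\varrho)=D_n(\varrho\otimes\tau)-D_{n-1}(\tau),\qquad\varrho\in\S(\H).
$$
Each $f_\tau$ is convex and satisfies (\ref{L1}) with $a_f=h_2$. Stability under partial traces and tensor products gives $0\le f_\tau\le D_1$.

Let $\rho,\sigma\in\dom D_1$ and $\tau_j=\sigma^{\otimes j}\otimes\rho^{\otimes(n-1-j)}$. By permutation invariance,
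$$
D_n(\sigma^{\otimes n})-D_n(\rho^{\otimes n})=\sum_{j=0}^{n-1}\big(f_{\tau_j}(\sigma)-f_{\tau_j}(\rho)\big).
$$
Dividing by $n$ and passing to the limit, we get
\begin{equation}\label{tel}
|D^\infty(\sigma)-D^\infty(\rho)|\le\sup_{n,\tau}|f_\tau(\sigma)-f_\tau(\rho)| .
\end{equation}
The function $D_1$ is lower semicontinuous by Proposition \ref{dist}. So Theorem \ref{dct}B with $g=D_1$ shows that the right hand side of (\ref{tel}) with $\sigma=\sigma_m$ tends to $0$.
\end{proof}

\subsection{The relative entropy of entanglement and the Rains bound}

Let $\H=\H_A\otimes\H_B$, with both factors infinite-dimensional. The relative entropy of entanglement $E_R$ is the distance $D_\F$ to the closed convex hull of the product states. The Rains bound $R$ \cite{Rains,ADVW} is the distance to the larger admissible set $\{\omega\in\T_+(\H)\,|\,\|\omega^{T_B}\|_1\le1\}$, where $T_B$ is the partial transposition.

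In both cases the corresponding sets for $A^nB^n$ satisfy the assumptions of Section 5.2 and are preserved by local channels. Let $E$ denote either $E_R$ or $R$, and let $E^\infty$ be its regularization. By Proposition \ref{dist}, $E$ is lower semicontinuous on $\S(\H)$. For $E_R$ this is known from \cite{LS}.

For $X=A,B$ fix an orthonormal basis $\{e^X_i\}$ of $\H_X$, and let $P_k^X$ project onto its first $k$ vectors. Define the local channel $\Pi_k=\Pi_k^A\otimes\Pi_k^B$ by
$$
\Pi_k^X(\varrho)=P_k^X\varrho P_k^X+\Tr[(I-P_k^X)\varrho]\,|e_1^X\rangle\langle e_1^X| .
$$

\begin{proposition}\label{ent}
Let $E$ be $E_R$ or $R$, and let $\rho$ be any state with $E^\infty(\rho)<+\infty$. Then
\begin{equation}\label{fda}
\lim_{k\to+\infty}E^\infty(\Pi_k(\rho))=E^\infty(\rho),
\end{equation}
and for all $\varepsilon\in(0,1]$
\begin{equation}\label{ent-lb}
L_{E^\infty}(\rho\,|\,\varepsilon)\ge\sup_k\left\{E^\infty(\Pi_k(\rho))-\varepsilon\ln k\right\}-(1+\varepsilon)h_2\!\left(\frac\varepsilon{1+\varepsilon}\right).
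\end{equation}
The bound {\rm(\ref{ent-lb})} is faithful. In particular, $E^\infty$ is lower semicontinuous at $\rho$.
\end{proposition}

\begin{remark}
Unlike the approximation theorem of \cite{Appr}, Proposition \ref{ent} puts no condition on the marginal states. Both marginal entropies may be infinite while $E^\infty(\rho)$ is finite: mix any state in $\dom E$ with a product of two states of infinite entropy. Our argument does not decide whether $E^\infty$ is lower semicontinuous at states where it equals $+\infty$.
\end{remark}

\begin{proof}
We have $\Pi_k(\rho)\to\rho$ and $E(\Pi_k(\rho))\le E(\rho)<+\infty$. Since $E$ is lower semicontinuous, $E(\Pi_k(\rho))\to E(\rho)$. So (\ref{fda}) follows from Proposition \ref{reg}.

Let $\frac12\|\rho-\sigma\|_1\le\varepsilon$, and put $\rho'=\Pi_k(\rho)$, $\sigma'=\Pi_k(\sigma)$. We repeat the finite-dimensional estimate of \cite{W}. On states supported by $P_k^A\otimes P_k^B$, the functions $f_\tau$ from the previous proof satisfy $0\le f_\tau\le E\le\ln k$. The operators $u=[\rho'-\sigma']_-$ and $v=[\rho'-\sigma']_+$ are supported by this projector, have trace at most $\varepsilon$, and satisfy $\rho'+u=\sigma'+v$. Hence (\ref{L1}) and convexity give
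$$
f_\tau(\rho')-(1+\varepsilon)h_2\!\left(\frac\varepsilon{1+\varepsilon}\right)\le\tilde f_\tau(\rho'+u)\le f_\tau(\sigma')+\varepsilon\ln k .
$$
The same holds with $(\rho',u)$ and $(\sigma',v)$ interchanged. Together with (\ref{tel}) and the inequality $E^\infty(\sigma)\ge E^\infty(\sigma')$, this proves (\ref{ent-lb}).

As $\varepsilon\to0$, the right hand side of (\ref{ent-lb}) tends to $\sup_kE^\infty(\Pi_k(\rho))$. By (\ref{fda}) and monotonicity under local channels, this supremum equals $E^\infty(\rho)$.
\end{proof}

The mutual information $I(A\!:\!B)$ is a lower semicontinuous LAA function \cite[Section 2]{AFW+}, and $0\le R\le E_R\le I(A\!:\!B)$. So Theorem \ref{dct} and Proposition \ref{reg} give the following statement, which was proved for $E_R$ in \cite[Proposition 2]{LS2}.

\begin{corollary}
If $\sigma_n\to\rho$ and $I(A\!:\!B)_{\sigma_n}\to I(A\!:\!B)_\rho<+\infty$, then $f(\sigma_n)\to f(\rho)$ for $f=E_R,\,E_R^\infty,\,R,\,R^\infty$.
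\end{corollary}

\section{Characteristics of discrete random variables}

Let $\P$ be the set of probability distributions $\bar p=\{p_i\}$ on a countable set, for example the set of values of a vector of discrete random variables. Equip it with the distance $\mathrm{TV}(\bar p,\bar q)=\frac12\sum_i|p_i-q_i|$. LAA functions, the extension $\tilde f$ and the quantity $L_f$ are defined as before. Put $[\bar p-\varepsilon]_+=\{\max\{p_i-\varepsilon,0\}\}$, and let $r_\varepsilon$ be the sum of its entries.

In this setting the bound built from the truncation used in \cite[Section 5.1]{LLB} is faithful whenever $f$ is lower semicontinuous.

\begin{proposition}
Let $f:\P\to[0,+\infty]$ be an LAA function. Then
\begin{equation}\label{cl-lb}
L_f(\bar p\,|\,\varepsilon)\ge\tilde f([\bar p-\varepsilon]_+)-a_f(1-r_\varepsilon)
\end{equation}
for all $\bar p\in\P$ and $\varepsilon\in(0,1]$. The following properties are equivalent:

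\noindent{\rm(i)} $f$ is lower semicontinuous on $\P$;

\noindent{\rm(ii)} $f$ satisfies {\rm(\ref{fin})}, with distributions in place of states;

\noindent{\rm(iii)} the bound {\rm(\ref{cl-lb})} is faithful at every $\bar p\in\P$.
\end{proposition}

\begin{proof}
If $\mathrm{TV}(\bar p,\bar q)\le\varepsilon$, then $\bar q\ge[\bar p-\varepsilon]_+$ entrywise. So (\ref{cl-lb}) follows from (\ref{L1}) and the nonnegativity of $f$. Hence (iii) implies (i). The converse holds because $[\bar p-\varepsilon]_+\to\bar p$ as $\varepsilon\to0$.

Let $\Theta:\S(\H)\to\P$ send a state to its diagonal in a fixed basis. This map is continuous and affine, and it has a continuous affine right inverse. So $f\circ\Theta$ is LAA, and each of (i) and (ii) holds for $f$ if and only if it holds for $f\circ\Theta$. Their equivalence now follows from Theorem \ref{main}.
\end{proof}

\begin{example}
Let $\F\subseteq\P$ be a nonempty set containing all countable convex combinations of its elements, and let $f(\bar p)=\inf_{\bar q\in\F}D_{KL}(\bar p\,\|\,\bar q)$, where $D_{KL}$ is the Kullback--Leibler divergence. As in the proof of Proposition \ref{dist}, $f$ is LAA with $a_f=h_2$ and satisfies (ii). Thus $\tilde f([\bar p-\varepsilon]_+)-h_2(1-r_\varepsilon)$ is a faithful local lower bound on $f$ at every distribution.
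\end{example}

\end{document}
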